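# The memory cost of nearly dissipationless generation of finite-state patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A machine that writes a pattern piece by piece dissipates heat when it discards information about the pattern's past that its future output does not reveal. For patterns with finitely many causal states, Garner's delay-buffer generator brings this dissipation below any $\delta>0$. Unless some finite delay removes the dissipation entirely, the buffer needs at least of order $\log(1/\delta)$ bits. Here, I show that such patterns can be generated exactly with $r\log_2\ln(1/\delta)+O(1)$ bits, where the integer $r$ counts multiplicatively independent likelihood ratios around loops of causal states. If the transition probabilities are algebraic, or avoid a set of measure zero, no classical or quantum generator improves on this by more than $O(1)$ bits. For a two-state family with algebraic probabilities, I also find the leading constant in the classical state count. An example shows that some arithmetic hypothesis is necessary.

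## I. Introduction

Landauer's principle [1] ties the least work needed to write a pattern to the pattern's entropy rate. A device that writes only a few symbols at a time generally pays more, because it must keep a memory and update it without access to its earlier output. Garner [2] identified this excess as the *discarded cryptic information*: what the memory forgets about the past that cannot be recovered from the future.

There are two known ways to avoid the excess. The first is to use the causal states of the time-reversed pattern as the memory [3]. Loomis and Crutchfield [4] showed that every classical generator without dissipation is of this retrodictive kind, and obtained similar obstructions for certain families of quantum generators. However, a pattern with finitely many causal states can have infinitely many in reverse [5]. The second way is Garner's *delay-buffer generator* (DBG) [2], which computes the pattern $K$ steps early and holds the symbols in a queue. It is finite, and its dissipation vanishes as $K\to\infty$. How much of that queue does a generator really have to keep?

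The closest quantitative results I know concern accuracy rather than heat. Marzen and Crutchfield [6] give power-law upper bounds on the number of nearly optimal predictive features. They leave patterns with countably many causal states as process-dependent, and argue for logarithmic growth in one example. Feng and Meng [7] prove that predicting a nondegenerate, strictly positive two-state hidden Markov source to accuracy $\delta$ takes $\Theta(\log(1/\delta))$ bits. Our output must instead be exactly right, and only the heat may vary.

In this article, I answer the question for patterns with finitely many causal states. After fixing the setting, I define an integer $r$, the *cryptic rank* (Sec. II). I bound the memory of the DBG from below (Sec. III A), and then compress it to $O(\ln^r(1/\delta))$ states (Sec. III B). For algebraic and for almost all transition probabilities, I show that this order is optimal, even with quantum memory and however many symbols are written at once (Sec. III C). A two-state family gives an exact constant, and shows what can happen for exceptional probabilities (Sec. III D).

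## II. Setting

### A. Finite-state patterns.

A *pattern* is a stationary sequence $\cdots Y_{-1}Y_0Y_1\cdots$ over a finite alphabet. Write $Y_{i:j}=Y_i\cdots Y_j$, let $\vec Y=Y_1Y_2\cdots$ be the future, and let $h$ be the entropy rate. Entropies are in nats. By the chain rule, $H(Y_{-m+1:0}\,|\,\vec Y)=mh$.

A pattern is **finite-state** if it is the stationary output of an $\varepsilon$-machine [8] with a finite set $\mathcal S$ of $n$ causal states. In state $s$, this machine emits $y$ with probability $p(y|s)$ and moves to a state $s\cdot y$, which is defined only if $p(y|s)>0$. Its transition graph is strongly connected, and different states have different output laws. Both notations extend to words $u$, as $p(u|s)$ and $s\cdot u$.

The state after emitting $Y_t$ is $S_t$, and its distribution is $\pi$. Let $p_*$ be the smallest of the $\pi_s$ and the positive $p(y|s)$. Travers and Crutchfield [9] proved that every such machine synchronizes:
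$$H(S_j\,|\,Y_{1:j})\to0\qquad(j\to\infty).\tag{1}$$

Throughout, $c$ and $C$ are positive constants that depend only on the pattern and may change between occurrences.

### B. Generators and their dissipation.

**Definition 1.** A **generator** of size $N$ and word length $k$ consists of a memory $R$ with $N$ states and a fixed stochastic map $R_0\mapsto(Y_{1:k},R_k)$. Iterated from a stationary memory distribution, it must produce exactly the pattern. A **quantum generator** instead has an $N$-dimensional quantum memory in a stationary state, and a fixed quantum instrument with classical outcome $Y_{1:k}$.

Size thus measures what is carried from one update to the next. It does not include the description of the update rule.

Following [2], we apply Landauer's principle to one update and subtract the work that is recoverable from the tape. What remains, in units of $k_{\rm B}T$, is the **dissipation**
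$$w:=kh+H(R_0)-H(Y_{1:k}R_k)=kh-H(Y_{1:k}\,|\,R_k).\tag{2}$$
This is $\beta W^k_{\rm mem}$ in [2]. For quantum generators the entropies are von Neumann entropies, as in [4].

Let $N_k(\delta)$ be the least size of a generator with word length $k$ and $w\le\delta$. Let $N^{\rm q}_k(\delta)$ be its quantum counterpart. Classical generators are diagonal quantum ones, so $N^{\rm q}_k\le N_k$.

### C. Cryptic rank.

The $\varepsilon$-machine forgets when a word leads several states to the same state. To follow such events, fix a nonempty set $A\subseteq\mathcal S$, and form a graph whose vertices are the tuples $(s_a)_{a\in A}$ of causal states. Whenever every $s_a$ can emit $y$, draw an edge labelled $y$ to $(s_a\cdot y)_{a\in A}$. Give it the *weight*
$$\big(\ln p(y|s_a)\big)_{a\in A}\quad\text{modulo constant vectors.}$$
Weights add along walks, and record log-likelihood ratios between the starting states. A **merging walk** starts at $(a)_{a\in A}$ and ends at a constant tuple. A **loop** of a merging walk is any closed walk through one of its vertices.

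**Definition 2.** The **cryptic rank** $r$ is the largest number of loops of a single merging walk, for any $A$, whose weights are linearly independent over the integers.

The rank is finite, because the weights lie in finitely generated groups. For rational probabilities it can be computed by factoring into primes: the loops of a walk generate the same group of weights as the simple cycles in the strongly connected components it visits. The condition $r=0$ is a form of the *twins property* from automaton determinization [10], applied to the reversed machine.

The matching lower bound needs one arithmetic condition.

**Definition 3.** For an integer vector $z$ indexed by the transitions, let $\Lambda(z)=\sum_{s,y}z_{sy}\ln p(y|s)$. The pattern is **tame** if there is a constant $C$ such that every nonzero $\Lambda(z)$ satisfies $|\Lambda(z)|\ge e^{-C\|z\|_1}$.

Patterns with algebraic probabilities, including rational ones, are tame. So is Lebesgue-almost every choice of probabilities on a given transition graph (Appendix E).

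## III. Memory bounds

### A. The memory cost of a delay buffer.

The $K$-step DBG has memory $R_0=(Y_{1:K},S_K)$ [2]. We take $k=1$.

**Lemma 1.** *Suppose every DBG of a finite-state pattern has $w>0$. Then, for small $\delta$, any DBG with $w\le\delta$ has $H(R_0)\ge c\ln(1/\delta)$.*

*Proof.* Since $h=H(Y_{K+1}|Y_{1:K}S_K)$ and $S_{K+1}=S_K\cdot Y_{K+1}$, Eq. (2) becomes $w=H(S_K|Y_{1:K+1}S_{K+1})$. As $w>0$, in some outcome of positive probability the value of $S_K$ has conditional probability at most $1/2$. That outcome has probability at least $p_*^{K+2}$. Thus $w\ge p_*^{K+2}\ln2$, which forces $K\ge c\ln(1/\delta)$.

Finally, $H(R_0)\ge Kh$. Here $h>0$, since otherwise the machine is a deterministic cycle and $w=0$. ∎

### B. Compressing the buffer.

For the purpose of retrodiction, the contents $(u,t)$ of the DBG's memory matter only through the **belief** they induce about the current causal state:
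$$b[u,t]_s:={\rm P}(S_0=s\,|\,Y_{1:|u|}=u,\ S_{|u|}=t)\ \propto\ \pi_s\,p(u|s)\,\mathbb 1[s\cdot u=t].\tag{3}$$
Let $\mathcal B_L$ be the set of these beliefs over all possible $(u,t)$ with $|u|\le L$. The empty word gives the point masses $e_t$.

There can be exponentially many words, but each $p(u|s)$ is a single product of transition probabilities, and does not depend on the order of its factors. This leaves only polynomially many beliefs.

The **flushing generator** stores a belief from $\mathcal B_L$ in place of the queue. It is easiest to describe backwards in time. The belief is updated by Bayes' rule with each symbol. If the result would leave $\mathcal B_L$, it is *flushed*: a causal state $s$ is drawn from it, and the memory becomes $e_s$. Reversing this Markov chain gives a generator that runs forwards and makes no error in the pattern.

**Theorem 1.** *For every finite-state pattern of cryptic rank $r$, every $k\ge1$ and every $0<\delta\le1/2$,*
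$$N_k(\delta)\le C\ln^r(1/\delta).$$
*If $r=0$, then $N_k(0)\le C$.*

*Proof.* The flushing generator has size at most $CL^r$ (Lemma 2, Appendix A). Its dissipation is at most $Ce^{-cL}$ for every $k$, and is zero for large $L$ if $r=0$ (Lemma 5, Appendix B). Take $L=\lceil C\ln(1/\delta)\rceil$. ∎

### C. The least memory of any generator.

An arbitrary generator need not store beliefs. Nevertheless, if it dissipates little, its memory must be able to carry the belief
$$\eta:={\rm P}(S_0=\cdot\,|\,\vec Y)$$
with little error. This gives the converse.

**Theorem 2.** *Let a finite-state pattern have cryptic rank $r\ge1$. Every classical or quantum generator of size $N$, with any word length, has $w\ge e^{-CN}$. If the pattern is tame, then*
$$w\ge\exp\big(-CN^{1/r}\big).$$

*Proof.* In the tame case, $\eta$ takes $L^r$ values whose probabilities and pairwise distances are at least $e^{-CL}$ (Lemma 8, Appendix C). A generator of size less than $L^r$ then has $w\ge e^{-CL}$ (Lemma 7). Take $L=\lceil(N+1)^{1/r}\rceil$. Without tameness, Lemma 8 still supplies $L$ such values, and we take $L=N+1$. ∎

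Together, the two theorems give the main result of this article.

**Corollary.** *A finite-state pattern has a finite generator without dissipation, classical or quantum, if and only if $r=0$. If the pattern is tame, then for all $k\ge1$ and $0<\delta\le1/2$,*
$$c\ln^r(1/\delta)\ \le\ N^{\rm q}_k(\delta)\ \le\ N_k(\delta)\ \le\ C\ln^r(1/\delta).\tag{4}$$
*The least memory is then $r\log_2\ln(1/\delta)+O(1)$ bits or qubits. For every finite-state pattern with $r\ge1$, tame or not, it is $\Theta(\log\log(1/\delta))$ as $\delta\to0$.*

When $r\ge1$, Lemma 1 applies, so the DBG uses exponentially more bits than necessary.

### D. Two dice.

Consider two dice, $\mathsf A$ and $\mathsf B$, each with $d\ge2$ faces. At each step, with probability $\gamma\in(0,1)$, a die is chosen uniformly and its name is announced. Otherwise, the current die is rolled and its face is output. Face $i$ has overall probability $p_i>0$ under $\mathsf A$ and $q_i>0$ under $\mathsf B$, where $\sum_ip_i=\sum_iq_i=1-\gamma$ and $p\ne q$.

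This pattern has two causal states. Each face is a loop at $(\mathsf A,\mathsf B)$ of weight $\alpha_i=\ln(p_i/q_i)$, and each announcement merges the states. Hence $r$ is the rank of $\alpha_1,\dots,\alpha_d$ over the integers.

For instance, take $p=(\frac14,\frac12)$. Then $q=(\frac12,\frac14)$ gives $r=1$, whereas $q=(\frac38,\frac38)$ gives $r=2$. Choosing rational probabilities with ratios $p_i/q_i=\frac12,3,5,7,11,\dots$ gives $r=d$. Two causal states therefore suffice for every positive rank.

When $r=d$, the compression has a simple meaning. Apart from rare long runs, the generator decides in advance how often each face will occur before the next announcement. It stores only these $d$ tallies, and emits the faces as if drawing from an urn without replacement.

Choosing carefully which tallies to allow gives the exact constant. For $x\in[0,\infty)^d$, put $|x|=\sum_ix_i$ and
$$\phi(x)=\max\Big\{\sum_ix_i\ln\frac{x_i}{|x|p_i},\ \sum_ix_i\ln\frac{x_i}{|x|q_i}\Big\},\qquad V={\rm vol}\{x:\phi(x)\le1\}.$$

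**Theorem 3.** *(a) Suppose the $p_i,q_i$ are algebraic and $r=d$. Then, for each fixed $k$, the least classical size satisfies*
$$N_k(\delta)=(V+o(1))\ln^d(1/\delta)\qquad(\delta\to0).$$
*(b) There are real probabilities with $d=r=2$ for which $N_1(\delta)\le C\ln(1/\delta)\ln\ln(1/\delta)$ along a sequence $\delta\to0$. Thus Eq. (4) can fail without tameness.*

The proof is in Appendix D.

## IV. Discussion

### A. Cryptic order and cryptic rank.

The cryptic order [11] determines the delay at which a DBG stops dissipating [2]. The cryptic rank determines whether any finite generator can do so. The two differ already for the Nemo process, which is Garner's example of infinite cryptic order. There, the symbol 1 merges all states that can emit it, and the symbol 0 permutes the three states cyclically. A loop at a nonconstant tuple therefore spells a power of $000$, which is equally likely from every state. Hence $r=0$, and a finite generator without dissipation exists although every DBG dissipates.

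Conversely, when $r\ge1$, the optimal work cost in Theorem 2 of [2] is an infimum that no finite generator attains.

### B. Conclusion and outlook.

For tame finite-state patterns with $r\ge1$, the least dissipation at large size $N$ is $\exp(-\Theta(N^{1/r}))$ per update. Quantum memory and longer words each save at most a bounded number of bits at a given dissipation per update. The exponent depends on exact multiplicative relations among the probabilities, so it cannot be read from the transition graph alone.

I have not shown that $N_k(\delta)/\ln^r(1/\delta)$ converges beyond the family in Theorem 3(a). Nor do I know whether quantum memory can lower the constant $V$.

## Appendix A: Beliefs

**Lemma 2.** *For $L\ge1$, $|\mathcal B_L|\le CL^r$.*

*Proof.* Let $A$ be the support of $b[u,t]$. The word $u$ labels a merging walk for $A$, and by Eq. (3) the belief is determined by $A$ and the weight of this walk. Erase cycles from the walk as they close. This writes its weight as that of a simple path plus those of at most $L$ simple cycles. Each cycle is a loop of the original walk.

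Classify walks by $A$, the simple path, and the set of simple cycles that occur. The number of classes is bounded independently of $L$. Within a class, the cycle weights generate a free abelian group of rank at most $r$. In a fixed basis of this group, a sum of at most $L$ of them has integer coordinates bounded by $CL$. Each class thus contributes at most $CL^r$ beliefs. ∎

Along a run of the $\varepsilon$-machine, the sets $A_j=\{s:s\cdot Y_{1:j}=S_j\}$ increase with $j$. Let $\tau$ be the last time at which they grow, with $\tau=0$ if they never do.

**Lemma 3.** *${\rm P}(\tau>L)\le Ce^{-cL}$. Almost surely, $b[Y_{1:j},S_j]=\eta$ for all $j\ge\tau$. In particular, $\eta$ takes countably many values.*

*Proof.* Call a pair of distinct states *pending* if some word leads both to the same state. The shortest such word has length at most $n^2$. So, whenever $(S_j,s\cdot Y_{1:j})$ is pending, it merges within $n^2$ further steps with conditional probability at least $p_*^{n^2}$. If $s$ enters $A_j$ after time $L$, this pair is pending at all times up to $L$. Summing over $s$,
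$${\rm P}(\tau>L)\le n\big(1-p_*^{n^2}\big)^{\lfloor L/n^2\rfloor}.$$

If $A_{j+1}=A_j$, the extra symbol multiplies all nonzero terms of Eq. (3) by the same factor $p(Y_{j+1}|S_j)$. The belief is therefore constant for $j\ge\tau$.

Its mean relative entropy to ${\rm P}(S_0|Y_{1:j})$ is $I(S_0;S_j|Y_{1:j})$, which tends to zero by Eq. (1). By Pinsker's inequality, the two sequences have the same limit in probability. By martingale convergence, that limit is $\eta$. ∎

## Appendix B: The flushing generator

For a distribution $b$ on $\mathcal S$, define the unnormalized backward update
$$(M_yb)_s=\sum_t{\rm P}(S_{-1}=s,Y_0=y\,|\,S_0=t)\,b_t.$$
By Eq. (3), $M_yb[u,t]$ is either zero or proportional to $b[yu,t]$.

The next construction is the invariant-cone method of realization theory [12], applied in reverse time.

**Lemma 4.** *Let $\mathcal B$ be a finite set of distributions on $\mathcal S$. Suppose there are coefficients $Q\ge0$ such that*
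$$M_yb=\sum_{b'\in\mathcal B}Q(y,b'|b)\,b'\qquad\text{for all }y\text{ and all }b\in\mathcal B.\tag{5}$$
*Then there is a stationary ergodic generator with memory in $\mathcal B$ and*
$${\rm P}(Y_t=y,R_{t-1}=b'\,|\,R_t=b)=Q(y,b'|b).$$
*When $k$ of its steps form one update, $w\le kH(R_{-1}|Y_0R_0)$.*

*Proof.* Summing Eq. (5) over coordinates and over $y$ shows that $Q$ is a stochastic kernel. Let $\nu$ be an ergodic stationary distribution of the chain it defines on $\mathcal B$, and run this chain backwards in time.

By Eq. (5), the distribution $\sum_b\nu(b)b$ is fixed by $\sum_yM_y$. This is the irreducible transition matrix of the reversed causal-state chain, so $\sum_b\nu(b)b=\pi$. Iterating Eq. (5), the probability of outputting $y_1\cdots y_j$ is $\|M_{y_1}\cdots M_{y_j}\pi\|_1$, which is its probability in the pattern.

Read forwards, the chain moves from $b'$ to $b$ and emits $y$ with probability $\nu(b)Q(y,b'|b)/\nu(b')$. It is therefore a generator.

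The pattern's entropy rate is at most that of the whole chain, so $h\le H(Y_0R_{-1}|R_0)$. The chain rule and data processing give $H(Y_{1:k}|R_k)\ge kH(Y_0|R_0)$. Substitute both into Eq. (2). ∎

If $\mathcal B$ contains the point masses, the following *flushing rule* satisfies Eq. (5):

- If $M_yb$ is a positive multiple of some $b'\in\mathcal B$, set $Q(y,b'|b)=\|M_yb\|_1$.
- Otherwise, set $Q(y,e_s|b)=(M_yb)_s$ for each $s$.

All other coefficients are zero. There is a *flush at time $t$* if $R_t$ is produced by the second case. The flushing generator uses this rule with $\mathcal B=\mathcal B_L$.

**Lemma 5.** *The flushing generator has $w\le Ce^{-cL}$ for all $k$. If $r=0$, it has $w=0$ for all large $L$.*

*Proof.* If flushes have probability zero, then $R_{-1}$ is a function of $(Y_0,R_0)$, and Lemma 4 gives $w=0$. This happens for large $L$ when $r=0$. Indeed, Lemma 2 then shows that $\mathcal B_L$ eventually contains every belief of the form (3), so it is closed under updating.

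Otherwise, ergodicity ensures that flushes occur at arbitrarily late times. We couple the generator to the $\varepsilon$-machine. Run the latter backwards, drawing $(S_{t-1},Y_t)$ given $S_t$. Let $R_{t-1}$ be the normalization of $M_{Y_t}R_t$ if this lies in $\mathcal B_L$, and $e_{S_{t-1}}$ otherwise. If $S_t$ has law $b$ given $R_t=b$, then in both cases
$${\rm P}(Y_t=y,R_{t-1}=b',S_{t-1}=s\,|\,R_t=b)=Q(y,b'|b)\,b'_s.$$
By induction, the law $\nu(b)b_s$ yields a stationary process in which $(Y,R)$ is the generator and $(Y,S)$ is the $\varepsilon$-machine.

Suppose there is a flush at time 0, and let $J\ge1$ be the next flush time. The rejected belief is $b[Y_{1:J},S_J]$. By Lemma 3, it lies in $\mathcal B_{\min(J,\tau)}$. Since it was rejected, $\tau>L$. So a flush at any given time has probability at most ${\rm P}(\tau>L)$.

Now suppose that $\tau\le L$ and there is no flush at times $0,\dots,L-1$. Then $R_0=b[Y_{1:J},S_J]$ for some $J\ge L$, and so $R_0=\eta$. Hence
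$${\rm P}(R_0\ne\eta)\le(L+1)\,{\rm P}(\tau>L).$$
Since $\eta$ is a function of $\vec Y$, Fano's inequality [13] and Lemmas 2 and 3 give $H(R_0|\vec Y)\le Ce^{-cL}$.

Finally, let $U=Y_{-k+1:0}$. As $U\to R_0\to\vec Y$ is a Markov chain,
$$w=H(U|\vec Y)-H(U|R_0)=I(U;R_0|\vec Y)\le H(R_0|\vec Y).\qquad∎$$

## Appendix C: Dissipation of arbitrary generators

In this appendix the memory may be quantum. The future $\vec Y$ is then the outcome of a measurement on $R_0$, performed by running the generator forever.

**Lemma 6.** *For $U=Y_{-m+1:0}$, every generator satisfies*
$$0\le\Delta_m:=I(U;R_0)-I(U;\vec Y)\le mw.$$

*Proof.* Extending $U$ by earlier symbols $U'$ adds $I(U';R_0|U)-I(U';\vec Y|U)$ to $\Delta_m$. This is nonnegative by data processing. So $\Delta_m$ is nondecreasing, with $\Delta_0=0$ and $\Delta_k=w$.

Split $Y_{1:jk}$ into words $V_1,\dots,V_j$ of length $k$. The later words and $R_{jk}$ are produced from $R_{ik}$ alone, so
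$$H(Y_{1:jk}|R_{jk})=\sum_{i=1}^jH(V_i|V_{i+1}\cdots V_jR_{jk})\ge\sum_{i=1}^jH(V_i|R_{ik})=j(kh-w).$$
Thus $\Delta_{jk}=jkh-H(Y_{1:jk}|R_{jk})\le jw$. Take $j=\lceil m/k\rceil\le m$. ∎

We use the universal recovery theorem of Junge *et al.* [14, Theorem 2.1 and Remarks 2.2, 2.4]. For a state $\rho$ and a channel $\mathcal M$ between separable Hilbert spaces, it gives a channel $\mathcal R$ with $\mathcal{RM}\rho=\rho$ such that every state $\sigma$ supported within the support of $\rho$ satisfies
$$D(\sigma\|\rho)-D(\mathcal M\sigma\|\mathcal M\rho)\ge-2\ln\big\|\sqrt\sigma\sqrt{\mathcal{RM}\sigma}\big\|_1\ge\tfrac14\|\sigma-\mathcal{RM}\sigma\|_1^2.\tag{6}$$
The last step follows from the Fuchs–van de Graaf inequality.

**Lemma 7.** *Suppose $\eta$ takes $N+1$ values that each have probability at least $\mu$, and are at pairwise $\ell^1$ distance at least $\theta$. Then every generator of size at most $N$ has $w\ge c\mu^2\theta^4$.*

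*Proof.* We first show that a fixed amount of the past distinguishes beliefs. By Eq. (1), we can fix $m$ so that a guess of $S_0$ from $U=Y_{-m+1:0}$ is right with probability above $1/2$, given each value of $S_0$. The matrix of guessing probabilities is strictly diagonally dominant, hence invertible. It factors through the linear map
$$\Phi(b)=\sum_sb_s\,{\rm P}(U=\cdot\,|\,S_0=s).$$
So $\Phi$ is injective, and $\|\Phi(b)-\Phi(b')\|_2\ge c\|b-b'\|_1$. Moreover, ${\rm P}(U|\vec Y)=\Phi(\eta)$, which gives $I(U;\eta)=I(U;\vec Y)$.

Next, we send $\eta$ through the memory. Work on the support of the stationary memory state $\rho$. Let $\mathcal M$ be the measurement that outputs $\eta$, with effects $E_f$. Let $\rho_u$ be the memory state given $U=u$. Then
$$\Delta_m=\sum_u{\rm P}(u)\big[D(\rho_u\|\rho)-D(\mathcal M\rho_u\|\mathcal M\rho)\big].$$
On outcome $\eta=f$, prepare $\sigma_f=\mathcal R(|f\rangle\langle f|)$ and measure again, obtaining $\eta'$. Then $U\to\eta\to\eta'$ is a Markov chain. Also, $\eta'$ has the same law as $\eta$, because $\mathcal{RM}\rho=\rho$. By Eq. (6), Jensen's inequality and Lemma 6,
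$$\|{\rm P}_{U\eta}-{\rm P}_{U\eta'}\|_1\le\sum_u{\rm P}(u)\|\rho_u-\mathcal{RM}\rho_u\|_1\le2\sqrt{mw}.$$

Write $\Phi(b)_U$ for the entry of $\Phi(b)$ indexed by $U$. Conditioning on $(\eta,\eta')$ gives
$$\mathbb E\,\Phi(\eta)_U=\mathbb E\|\Phi(\eta)\|_2^2,\qquad\mathbb E\,\Phi(\eta')_U=\mathbb E\langle\Phi(\eta),\Phi(\eta')\rangle.$$
Since $\eta$ and $\eta'$ have the same law, and these entries lie in $[0,1]$,
$$\mathbb E\|\Phi(\eta)-\Phi(\eta')\|_2^2=2\,\mathbb E\big[\Phi(\eta)_U-\Phi(\eta')_U\big]\le2\sqrt{mw}.\tag{7}$$

Finally, we count dimensions, as in Nayak's bound [15]. Let $f_0,\dots,f_N$ be the given values. Let $B_i$ be the set of outcomes at distance less than $\theta/2$ from $f_i$. These sets are disjoint, so
$$\sum_i{\rm P}(\eta'\in B_i\,|\,\eta=f_i)=\sum_i\sum_{f\in B_i}{\rm tr}(E_f\sigma_{f_i})\le\sum_f{\rm tr}\,E_f\le N.$$
The $N+1$ complementary probabilities therefore sum to at least 1. Hence $\mathbb E\|\eta-\eta'\|_1^2\ge\mu\theta^2/4$. Together with Eq. (7), this gives $\sqrt{mw}\ge c\mu\theta^2$. ∎

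**Lemma 8.** *Let $r\ge1$ and $L\ge1$. If the pattern is tame, $\eta$ takes $L^r$ values whose probabilities and pairwise $\ell^1$ distances are at least $e^{-CL}$. Without tameness, it takes $L$ such values.*

*Proof.* Fix a merging walk for a set $A$, with weight $\ell_0$ and with loops of independent weights $\ell_1,\dots,\ell_r$. For $x\in\{1,\dots,L\}^r$, insert $x_i$ copies of the $i$th loop. The result is a merging walk of weight $\ell_0+\sum_ix_i\ell_i$, labelled by a word $u_x$ of length at most $CL$.

Fix $a_0\in A$. Let $\mathcal E_x$ be the event that $S_0=a_0$ and $\vec Y$ begins with $u_x$. Its probability is at least $p_*^{|u_x|+1}$. By Lemma 3, there is $L'\le CL$ such that ${\rm P}(\tau>L')\le{\rm P}(\mathcal E_x)/2$ for all $x$.

On $\mathcal E_x\cap\{\tau\le L'\}$ we have $\eta\in\mathcal B_{L'}$. By Lemma 2, some $f^x\in\mathcal B_{L'}$ therefore satisfies
$${\rm P}(\mathcal E_x,\ \eta=f^x)\ge\frac{{\rm P}(\mathcal E_x)}{2|\mathcal B_{L'}|}\ge e^{-CL}.$$

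On $\mathcal E_x$, every state in $A$ has merged with the true state by the end of $u_x$. Later symbols multiply their likelihoods equally. Equation (3) thus gives
$$f^x_a\propto\pi_a\,p(u_x|a),\qquad f^x_a\ge p_*^{L'+1}\qquad(a\in A).$$

If $x\ne x'$, then $\sum_i(x_i-x_i')\ell_i\ne0$. Hence there are $a,a'\in A$ with
$$\Lambda:=\ln\frac{f^x_a}{f^{x'}_a}-\ln\frac{f^x_{a'}}{f^{x'}_{a'}}\ne0.$$
This number has the form $\Lambda(z)$ with $\|z\|_1\le CL$, so tameness gives $|\Lambda|\ge e^{-CL}$. The mean value theorem gives $|\Lambda|\le p_*^{-L'-1}\|f^x-f^{x'}\|_1$, which proves the separation.

Without tameness, vary only $x_1$. We may then fix $a,a'$, and $\Lambda$ is a nonzero integer multiple of a fixed nonzero number. The same conclusion follows for these $L$ values. ∎

## Appendix D: Proof of Theorem 3

Let $X\in\mathbb N^d$ tally the faces in $\vec Y$ before the first announcement. Here $\pi$ is uniform, and $\eta=\eta(X)$ is the belief with log-odds $\alpha\cdot X$.

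Under the backward update, an announcement resets the belief to $\eta(0)$. Face $i$ adds $\alpha_i$ to the log-odds, and fixes the two point masses.

**Part (a).** Independence of the $\alpha_i$ makes $x\mapsto\eta(x)$ injective. We have
$${\rm P}(S_0=\mathsf A,X=x)=\frac\gamma2\,|x|!\prod_i\frac{p_i^{x_i}}{x_i!},$$
and likewise for $\mathsf B$ with $q$. Let $\mu(x)$ be the smaller of these two probabilities. The standard bounds on type classes [13, Sec. 11.1] give
$$\tfrac\gamma2(|x|+1)^{-d}e^{-\phi(x)}\le\mu(x)\le e^{-\phi(x)}.\tag{8}$$

The function $\phi$ is convex, homogeneous of degree one, and at least $\gamma|x|$. Thus $\mathcal X_L=\{x\in\mathbb N^d:\phi(x)\le L\}$ consists of the lattice points in a dilated convex body, and $|\mathcal X_L|=(V+o(1))L^d$. Below, $L$ is large.

*Construction.* Apply the flushing rule to $\{\eta(x):x\in\mathcal X_L\}\cup\{e_{\mathsf A},e_{\mathsf B}\}$. The memory $R_0$ is either a point mass or $\eta(X)$.

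Only flushes contribute to $H(R_{-1}|Y_0R_0)$. A flush rejects some $\eta(x')$, where $x'\notin\mathcal X_L$ is adjacent to $\mathcal X_L$. This happens with probability at most ${\rm P}(X=x')$, and then contributes the entropy of $\eta(x')$.

If $t$ is the smaller entry of $\eta(x')$, that entropy is at most $t\ln(e/t)\le CLt$. So $x'$ contributes at most $CL\mu(x')\le CLe^{-L}$. There are at most $CL^d$ such $x'$. By Lemma 4, size $|\mathcal X_L|+2$ therefore suffices for
$$w\le kL^Ce^{-L}.\tag{9}$$

*Converse.* Take a classical generator of size less than $|\mathcal X_L|$. The state $S_0$ is the last announcement, so $S_0\to R_0\to\vec Y$ is a Markov chain. Put $g={\rm P}(S_0|R_0)$, which takes fewer than $|\mathcal X_L|$ values. Relative entropy dominates squared Hellinger distance, so
$$I(S_0;R_0|\vec Y)=\mathbb E\,D(g\|\eta)\ge\mathbb E\|\sqrt g-\sqrt\eta\|_2^2.\tag{10}$$

There are distinct $x,x'\in\mathcal X_L$ for which $\sqrt{\eta(x)}$ and $\sqrt{\eta(x')}$ share a nearest value of $\sqrt g$. One of them, say $\sqrt{\eta(x)}$, is at distance at least $\frac12\|\sqrt{\eta(x)}-\sqrt{\eta(x')}\|_2$ from every value of $\sqrt g$.

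Their log-odds differ by some $\Lambda\ne0$, and Baker's bound (11) below gives $|\Lambda|\ge L^{-C}$. For one of the two states $s$, we have $|\ln(\eta(x')_s/\eta(x)_s)|\ge|\Lambda|/2$. Therefore
$$\|\sqrt{\eta(x)}-\sqrt{\eta(x')}\|_2^2\ge\eta(x)_s\big(1-e^{-|\Lambda|/4}\big)^2\ge\eta(x)_sL^{-C}.$$
By Eq. (8), the event $X=x$ contributes at least $\mu(x)L^{-C}\ge L^{-C}e^{-L}$ to Eq. (10).

On the other hand, with $U=Y_{-m+1:0}$, Lemma 6 gives
$$I(S_0;R_0|\vec Y)\le I(U;R_0|\vec Y)+H(S_0|U)\le mw+(1-\gamma)^m.$$
Taking $m=\lceil2L/\gamma\rceil$ yields $w\ge L^{-C}e^{-L}$.

This bound and Eq. (9) place $N_k(\delta)$ between $|\mathcal X_{L_-}|$ and $|\mathcal X_{L_+}|+2$, where $L_\pm=\ln(1/\delta)\pm O(\ln\ln(1/\delta))$ for fixed $k$. Part (a) follows.

**Part (b).** Take $d=2$, and fix $\gamma$ and $q$. For $p_1\in(q_1,1-\gamma)$, the ratio $\xi=\alpha_2/\alpha_1$ is continuous and nonconstant, so its range contains an interval. The irrational numbers satisfying
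$$|\xi-u/v|<\exp(-e^v)$$
for integers $u,v$ with $v$ arbitrarily large are dense, by Baire's theorem. Choose $p_1$ so that $\xi$ is one of them. Then $r=2$.

For such a $v$, put $L=e^v$. Let $\mathcal B$ consist of the point masses and the beliefs with log-odds in $(\alpha_1/v)\mathbb Z\cap[-L,L]$. It has at most $CL\ln L$ members.

For $b\in\mathcal B$, the normalization of a nonzero $M_yb$ is of one of three kinds:

1. It belongs to $\mathcal B$.
2. Its log-odds lie within $Ce^{-L}$ of those of a member of $\mathcal B$.
3. Its log-odds exceed $L-1$ in absolute value.

In each case it dominates $(1-Ce^{-L})b'$ entrywise for some $b'\in\mathcal B$. Assign the remainder to the two point masses. This defines coefficients satisfying Eq. (5), with $H(R_{-1}|Y_0R_0)\le CLe^{-L}$. Lemma 4, with $\delta=CLe^{-L}$, proves the claim. ∎

## Appendix E: Tame patterns

For fixed positive algebraic probabilities, Baker's theorem [16, Theorem 3.1] gives
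$$\Lambda(z)=0\qquad\text{or}\qquad|\Lambda(z)|\ge(2+\|z\|_1)^{-C}.\tag{11}$$
This implies tameness.

For the almost-everywhere statement, fix the transition graph and ignore transitions of probability 1, which do not affect $\Lambda$. Given $z\ne0$, choose a transition with coefficient $z_1\ne0$. Choose another from the same state, with coefficient $z_2$. Write their probabilities as $x$ and $a-x$, where $a\le1$, and hold all other probabilities fixed. Then
$$\frac{\partial\Lambda}{\partial x}=\frac{z_1a-(z_1+z_2)x}{x(a-x)}.$$
If $z_1+z_2=0$, this has modulus at least 1. Otherwise, its modulus is at least $|x-x_0|$, where $x_0=z_1a/(z_1+z_2)$.

In both cases, for $t\le1$, the set $\{x:|\Lambda|<t\}$ has length at most $6\sqrt t$. With $t=e^{-\|z\|_1}$, these bounds are summable over $z$. By Fubini's theorem and the Borel–Cantelli lemma, almost every choice of probabilities satisfies $|\Lambda(z)|\ge e^{-\|z\|_1}$ for all but finitely many $z$. The nonzero exceptions are absorbed into the constant of Definition 3.
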